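# Automatic Learners with Feedback Queries and Quasi-Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic learner revises its memory and hypothesis by a function whose graph is regular, and a feedback query lets it ask whether a given word has occurred earlier. Case, Jain, Ong, Semukhin and Stephan showed that one query per round and a memory as long as the longest datum suffice to learn every automatic family satisfying Angluin's tell-tale condition. Their learner can need exponentially many rounds after it has received the whole tell-tale set, even if that set is a single word. The present work shows that, with the same resources, this delay can be made quasi-polynomial in the length of the target's least index and the size of its tell-tale set, for every such family and on every text. It also shows that polynomial delay is impossible in general, even with any constant number of queries per round and no bound on the memory.

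## 1 Introduction

In Gold's model of inductive inference [7], a learner reads the words of an unknown language in arbitrary order and has to settle on a correct index for it. Angluin [1] characterised the learnable indexed families by means of finite tell-tale sets. Her learner keeps all its data, so it can react as soon as the decisive words have arrived. A learner which forgets may have to spend many further rounds recovering what it was already told.

Jain, Luo and Stephan [10] introduced automatic learners for automatic families. Here both the membership relation of the family and the update function of the learner are recognised by finite automata. They showed that such learners fail on some learnable families, but succeed on all of them if every datum is repeated infinitely often. Case, Jain, Ong, Semukhin and Stephan [3] replaced the repetitions by feedback queries, a notion which goes back to Wiehagen [19] and Lange and Zeugmann [14]. Their main result [3, Theorem 16] is that every automatic family satisfying Angluin's condition has an automatic learner with one feedback query per round and datum-length memory.

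Other ways to overcome forgetting have since been found. These include additional tapes, queues or stacks [4], negative counterexamples [9] and weaker forms of repetition [8]. Memory bounds have recently also been studied for language generation and approximate identification [5, 13]. These works concern what can be achieved in the limit. As Pitt [15] observed, cheap updates say little about efficiency if the work is merely postponed to later rounds.

The present work therefore studies the *delay*, which is the number of rounds between the arrival of the tell-tale set and convergence. We use the tell-tale set of [3]. It consists of the words of the target up to length $n$, where $n$ is the length of the least index plus a constant. Let $K$ be its size. An unrestricted learner can have delay zero, whereas the learner of [3] can have delay exponential in $n$ even for $K=1$. We know of no earlier subexponential bound for automatic feedback learners which covers all learnable automatic families, even for $K$ polynomial in $n$.

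We strengthen [3, Theorem 16] by bounding the delay quasi-polynomially in $n+K$. The difficulty is that a feedback query finds a forgotten word only if the learner spells that word exactly. The main tool is a sketch of the past data, maintained in real time by an automatic function, from which a short list containing all forgotten words can be computed.

**Outline of the paper.** Section 2 fixes the notation and Section 3 gives two examples. Section 4 derives the main result, Theorem 7, from the properties of the sketch. Section 5 constructs the sketch. Section 6 shows that polynomial delay cannot be reached. The following table compares the results; all learners in it are automatic.

| Result | Queries per round | Memory | Delay |
|---|---|---|---|
| [3, Theorem 16] | one | datum-length | can be exponential in $n$ for $K=1$ |
| Theorem 7 | one | datum-length | always quasi-polynomial in $n+K$ |
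| Theorem 12 | any constant | unrestricted | for one fixed family, never polynomial in $n+K$ |

## 2 Notation, feedback learners and delay

Logarithms have base 2 and positions in words are numbered from 0. The length-lexicographic order is written $<_{ll}$, and "least" for words refers to this order. The *convolution* of several words writes them on parallel tracks, padded with the blank $\diamond$. A relation or function is *automatic* if the convolutions of the tuples in its graph form a regular set. Whatever is first-order definable from automatic relations is automatic [12].

A family $\mathcal L=\{L_\alpha:\alpha\in I\}$ of subsets of $\Sigma^*$ is *automatic* if $I$ is regular and the relation $x\in L_\alpha$ is automatic. It satisfies *Angluin's tell-tale condition* if each $L\in\mathcal L$ has a finite subset $D$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ in which exactly the words of $L$ occur.

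**Definition 1 (Based on [3, 7, 10]).** An *automatic learner with $k$ feedback queries* reads one item of the text per round. An automatic function of its memory and this item gives $k$ words, and the learner is told which of them occurred in earlier rounds. An automatic function of the memory, the item and the answers then gives the new memory and either an index or the symbol ?, meaning no new hypothesis.

The learner *learns* $\mathcal L$ if, on every text for every $L\in\mathcal L$, its hypotheses converge to an index of $L$. It has *datum-length memory* if the length of its memory never exceeds that of the longest datum so far by more than a constant.

**Proposition 2.** *Let $\mathcal L$ be an automatic family satisfying Angluin's tell-tale condition. For every sufficiently large constant $c$, with $D_\alpha=\{x\in L_\alpha:|x|\le|\alpha|+c\}$, the following hold.*

(a) *If $D_\alpha\subseteq L_\beta\subseteq L_\alpha$, then $L_\beta=L_\alpha$.*

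(b) *If $|\beta|\le|\alpha|$ and $D_\alpha\subseteq L_\beta$, then $L_\alpha\subseteq L_\beta$.*

(c) *For $m\ge|\alpha|$, each length-$m$ prefix of a word of $L_\alpha$ extends to a word of $L_\alpha$ of length at most $m+c$.*

(d) *For all $\alpha$ and $m$, some $L_\beta$ with $|\beta|\le m+c$ agrees with $L_\alpha$ on the words of length at most $m$.*

**Proof.** Part (a) is from [3, Proposition 2]; see also [11]. The other parts follow by removing loops from runs of product automata. For (b), shorten a word of $L_\alpha-L_\beta$ beyond position $|\alpha|$. For (c), shorten the word beyond position $m$. For (d), the part of $\alpha$ beyond position $m$ matters only through the state transformations which it induces in the automaton for $I$ and, paired with blanks, in the membership automaton. Each such pair of transformations is induced by a word of bounded length. $\square$

Fix such a $c$. For a target $L$ with least index $\gamma$, write
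$$n=|\gamma|+c,\qquad K_m=|\{x\in L:|x|\le m\}|,\qquad K=K_n=|D_\gamma|.$$

**Definition 3.** Let $t$ be least such that the first $t$ items of a text for $L$ include $D_\gamma$. The *delay* of a learner on this text is the least $d\geq 0$ such that, after $t+d$ rounds, its most recent hypothesis is an index of $L$ and is never changed again.

**Remark 4.** Our memories consist of a constant number of tracks. An update is automatic if each new letter is determined by regular properties of the inputs with that letter's position marked. By Büchi's theorem [2], these are the properties expressible in monadic second-order logic. So, if marks divide the memory into intervals, each of the following can be done in one round in all intervals at once:

- copy a track, move marks by one position, or perform one step of a Turing machine;
- test a regular property of an interval and write the result on all its positions;
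- *halve* a set of marks, that is, delete the first, third, fifth, ... mark of each interval.

An interval has at least $2^\rho$ marks iff one survives $\rho$ halvings. If all positions are marked at first, then $\rho$ halvings leave every $2^\rho$-th position marked. This style of programming is that of automatic register machines; see Gao, Jain, Li, Sabili and Stephan [20].

## 3 Two illustrative examples

The first example shows the cost of searching through all indices.

**Example 5.** Let $L_x=\{x\}$ for $x\in\{0,1\}^*$, so that $K=1$. Let $m$ be large and consider the text $0^m,0^m,\ldots$. The learner of [3, Theorem 16] first rejects the indices of bounded length. It then counts down from the largest index of length $m+c$, spending at least one round on each. Hence it needs at least $2^m-1$ rounds to reach the correct index.

The next family is used for the lower bound.

**Example 6.** Let $z=u2v$ with $u,v\in\{0,1\}^*$, and let the string $\pi$ of length $|u|$ mark some pairwise disjoint intervals of positions. Let $H_\pi$ be the set of binary words of length $|u|$ which contain a 1 in at most one marked interval. The family $\mathcal N$ consists of the languages
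$$L_{\mathrm{conv}(z,\pi)}=\{z\}\cup H_\pi\,2\,\{0,1\}^*.$$
It is automatic. Any member containing $z$ and all words $u'2$, $u'20$ with $u'\in H_\pi$ contains this whole language. Thus $\mathcal N$ satisfies Angluin's condition.

If $v$ is empty and the marked intervals cover $u$ and have length at most $\log|u|$, then $K=O(|u|^2)$. There are still $2^{|u|}$ possibilities for $z$, and $z$ may be shown only once, before anything is known about $\pi$.

## 4 Learning with quasi-polynomial delay

For a constant $C$, let
$$\Phi_C(m,K)=2^{\,C\cdot\min\{m+1,\ \log^2(K+2)\,\log^{32}(m+2)\}}.$$
This is quasi-polynomial in $m+K$. The exponent 32 does not depend on the family and has not been optimised. Part (b) of the main theorem shows that the same bound also limits the queries whose answers matter.

**Theorem 7.** *Every automatic family $\mathcal L$ satisfying Angluin's tell-tale condition has an automatic learner with one feedback query per round and datum-length memory such that, for some constant $C$, the following hold on every text for every $L\in\mathcal L$.*

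(a) *The learner converges to the least index of $L$ with delay at most $\Phi_C(n,K)$.*

(b) *For every $m\ge n$, during the whole run the learner uses the answers to at most $\Phi_C(m,K_m)$ queries of length at most $m$.*

The proof rests on the following lemma, which is proved in Section 5.

**Lemma 8.** *For $\mathcal L$ as above, an automatic function can maintain, without queries, a string called the* sketch*, whose length is that of the longest datum so far plus a constant. Furthermore, there are a one-tape Turing machine, called the* lister*, and a constant $C$ with the following property.*

*Suppose that the data come from $L\in\mathcal L$ and that $\ell$ is at most the length of the longest datum so far. Started on the first $\ell$ letters of the sketch, the lister works within $\ell+1$ cells and lists words of length $\ell$, among them all data of this length received so far. For every $m\ge\max\{\ell,n\}$, it halts within $\Phi_C(m,K_m)$ steps.*

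**Proof of Theorem 7.** The learner stores the sketch, a longest datum $z$ (initially $\varepsilon$), a word $y$ and an index $\alpha$. Write $E(\alpha,y)=\{x\in L_\alpha:x<_{ll}y\}$. The learner maintains the invariant that
$$E(\alpha,y)\text{ is the set of data received so far which lie below }y.$$
Initially $y=\varepsilon$ and $\alpha$ is the least index. In each round the learner updates the sketch and $z$ and follows these rules.

*Rollback.* If the current datum $x$ satisfies $x<_{ll}y$ and $x\notin L_\alpha$, set $y=x$ and cancel any search or wait. This preserves the invariant, and it happens only at the first occurrence of $x$.

*Search.* If the learner is neither searching nor waiting and $\ell=|y|\le|z|$, it starts a search. It copies the first $\ell$ letters of the sketch and lets $v$ be the least word of length $\ell+1$. It runs the lister on the copy, one step per round, and queries each listed word. Whenever a positive answer or the current datum exhibits a word $u$ with $y\le_{ll}u<_{ll}v$, it sets $v=u$. In rounds without a listed word it asks a dummy query and ignores the answer.

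*Advance or wait.* When the search ends, let
$$(y',E')=\begin{cases}(\text{the successor of }v,\ E(\alpha,y)\cup\{v\})&\text{if }|v|=\ell,\\ (v,\ E(\alpha,y))&\text{otherwise.}\end{cases}$$
Data of length $\ell$ from before the search were listed, and later data were inspected directly. So $E'$ is the set of data below $y'$. If $E(\beta,y')=E'$ for some index $\beta$, the learner *advances*: it replaces $\alpha$ by the least such $\beta$ and $y$ by $y'$. Otherwise it *waits* until a datum below $y'$ and outside $E'$ arrives.

*Hypothesis.* Following Angluin's rule [1], output the least $\beta$ with $D_\beta\subseteq E(\alpha,y)\subseteq L_\beta$, or ? if there is none.

All tests and choices are first-order definable, so the learner is automatic. The words $y,v,y'$ have length at most $|z|+1$, and $|\alpha|\le|z|+1+c$ by Proposition 2(d). Hence the memory is datum-length.

(a) Suppose that $D_\gamma$ has been received. From then on every new datum is longer than $n$. As long as $|y|\le n$, there is therefore no rollback. Nor can the learner be waiting, because all words below $y'$ have length at most $n$ and so $E'=E(\gamma,y')$.

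Each advance with $|y|\le n$ adds a word of $D_\gamma$ to $E(\alpha,y)$ or increases $|y|$. After at most $K+n+1$ searches we thus have $|y|>\min\{n,|z|\}$, and so $D_\gamma\subseteq E(\alpha,y)$. This inclusion persists, since later rollbacks go to words longer than $n$.

Now $\gamma$ satisfies the condition in the hypothesis rule. If some $\beta\le_{ll}\gamma$ satisfies it too, then $D_\gamma\subseteq L_\beta$, and Proposition 2(b) gives $L\subseteq L_\beta$. Since $D_\beta\subseteq L$, Proposition 2(a) gives $L_\beta=L$, so $\beta=\gamma$. Each of the searches above takes $O(\Phi_C(n,K))$ rounds. The factor $K+n+1$ is absorbed by increasing $C$.

(b) The first occurrences of words of length at most $m$ divide the run into at most $K_m+1$ periods. Inside a period there is no rollback to such a word, and no wait with $|y|\le m$ ends. So at most $K_m+m+2$ searches with $|y|\le m$ meet each period. Each asks at most $\Phi_C(m,K_m)$ queries about listed words. Increasing $C$ again gives the claim. $\square$

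## 5 Recalling past data in real time

This section proves Lemma 8. We first show that all data are mosaics, with few pieces, of a constant number of unknown words. A *buffer* condenses the data of a short period into a constant number of words. A slower *dictionary* absorbs these words while the buffer is being refilled.

Throughout, words are padded with blanks, $\Sigma_\diamond=\Sigma\cup\{\diamond\}$, and a pause is treated as the empty word. Let $Q$ be the number of states of a deterministic automaton for membership in $\mathcal L$. Fix a power of two $s\ge Q+1+|\Sigma_\diamond|$.

**Founders.** Given $s$ words in $\Sigma_\diamond^m$, called *founders*, a word $w$ is *$r$-simple* on an interval $J\subseteq[0,m)$ if $J$ can be cut at $r$ or fewer gaps between adjacent positions so that $w$ agrees with a founder on each piece. The chosen gaps are the *breaks* of $w$. We use the following observation repeatedly:

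(F) Words which have no break inside an interval have at most $s$ different restrictions to it.

Founders and mosaics were studied by Ukkonen [18] in connection with genetic recombination. The next proof uses the symmetric centroid decomposition of Ganardi, Jeż and Lohrey [6].

**Lemma 9.** *For $L\in\mathcal L$ and $m\ge n$, there are $s$ founders and a positive $r=O(\log(K_m+2))$ such that all words in $L\cup\{\varepsilon\}$ are $r$-simple on $[0,m)$.*

**Proof.** Take all constant words as founders. This covers $\varepsilon$, so assume $L\ne\emptyset$. Let $P$ be the set of length-$m$ prefixes of the padded words of $L$. Proposition 2(c), applied at length $m-c$, gives $|P|\le|\Sigma_\diamond|^cK_m$.

Form a layered graph whose nodes in layer $p$ are the nonempty sets $\{v:uv\in P\}$ with $|u|=p$, and whose edges correspond to appending a letter to $u$. Each layer has at most $Q+1$ nodes: one for each state of the membership automaton, and one for prefixes containing a blank. The paths from the source to the sink correspond bijectively to the words in $P$.

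Let $f(v)$ count the paths from the source to the node $v$, and let $g(v)$ count those from $v$ to the sink. Call an edge $v\to w$ *heavy* if $f(w)<2f(v)$ and $g(v)<2g(w)$. At most one heavy edge enters a node and at most one leaves it. Along a path, $f$ never decreases, $g$ never increases, and both lie between 1 and $|P|$. Hence a path has at most $2\log|P|$ edges which are not heavy.

The heavy edges form node-disjoint paths. Each occupies an interval of layers, and each layer lies in at most $Q+1$ of these intervals. Colour the paths greedily from the left with $Q+1$ colours so that overlapping paths get different colours. For each colour, write the letters of its paths into one further founder. Cutting a word of $P$ before and after each non-heavy edge gives at most $4\log|P|$ breaks. $\square$

Fix $L$, $m$, the founders and $r$. They occur only in the analysis; the construction depends only on $s$ and $\Sigma$.

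**The buffer.** The buffer consists of $s$ tracks and a set of gaps, called *borders*, which divide the positions into *cells*. Initially the tracks are blank and there is one infinite cell. To *clear* an interval, put borders at its ends, remove the borders inside it and blank its tracks. The *batch* of a cell is the sequence consisting of $\varepsilon$ and the items received since its positions were last cleared, or since the start if they never were. The buffer maintains this invariant:

(B) On each cell, the $s$ tracks have the same set of restrictions as the words of the batch.

On receiving $x$, scan each cell from left to right. Begin a new cell at a position whenever including that position would make $x$ and the $s$ tracks pairwise different on the current piece. A single position never does so, as $|\Sigma_\diamond|\le s$. On each resulting cell two of the $s+1$ words agree. Drop the first word which has a duplicate and keep the others as the new tracks. This preserves (B). The scan only has to remember an equivalence relation on $s+1$ words, so the update is automatic by Remark 4.

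**Lemma 10.** *Let $J\subseteq[0,m)$ be an interval which is contained in or disjoint from each interval cleared so far. If its batch has length at most $b$, then there are at most $2b^2r$ borders inside $J$, and each track is $3b^2r$-simple on $J$.*

**Proof.** Suppose an update creates a border inside $J$, just before position $p$. Then the $s+1$ words are pairwise different on $[p',p]$, where $p'$ starts the current piece. If $p'\in J$, then by (B) and (F) some word of the batch has a break inside $[p',p]$. In one update these intervals have disjoint sets of inner gaps, and $p'\notin J$ occurs at most once. So each of the at most $b$ updates creates at most $br+1\le2br$ borders inside $J$. By (B), cutting at all borders and at all breaks of the batch makes each track agree with a founder on each piece. $\square$

**The dictionary.** *Segment $i$* is the interval $[2^i,2^{i+1})$. Its parameters are
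$$\lambda=\text{the least power of two above }i+1,\qquad h=4s\lambda,\qquad B=\lambda^3h.$$
Choose $i_0$ such that $B\le2^i$ for all $i\ge i_0$. Only these segments get dictionaries. Divide the segment into *blocks* of length $B$. Its *dyadic intervals of level $j$* are the pieces obtained by dividing it into runs of $2^j$ blocks.

For all dyadic intervals $Y\subseteq Z$ and all $\rho<\lambda$, the dictionary has a list $\Lambda(Z,Y,\rho)$. The list is initially empty, and it is *full* when it has $h$ entries. An entry is the restriction to $Y$ of some inserted word, called its *source*, in which some blocks may have been *erased*. A word *matches* an entry if it agrees with it on all blocks which are not erased.

If $Y$ and $Z$ have levels $j$ and $j'$, then the entry with $d$ predecessors in $\Lambda(Z,Y,\rho)$ has the *label* $(j,j',\rho,d)$. We order the $B$ tuples in $[0,\lambda)^3\times[0,h)$ lexicographically. Different entries covering the same block have different labels.

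A word $w$ to be inserted is given on an initial part of the segment, called its *domain*. Insertion has two steps.

1. For every dyadic $Z$ within the domain, every $j$ up to the level of $Z$, every $\rho<\lambda$ and every $d<h$, do the following. Let $S$ be the set of level-$j$ intervals $Y\subseteq Z$ such that $\Lambda(Z,Y,\rho)$ has exactly $d$ entries and $w$ matches none of them. If $|S|\ge2^\rho$, append $w|_Y$ to $\Lambda(Z,Y,\rho)$ for every $Y\in S$.
2. If the entries covering a block now have $s+1$ different unerased contents there, choose the content whose last occurrence in label order is earliest. Erase this block in all entries having that content.

Step 1 adds at most one new content per block, so at most $s$ contents per block remain after an insertion. Entries are never removed, and erasing never destroys a match.

**Lemma 11.** *Let $Z\subseteq[0,m)$ be dyadic, and suppose that each inserted word is $r'$-simple on the part of its domain within $Z$. Then the following hold.*

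(a) *An entry on an interval $Y\subseteq Z$ has at most $Br'$ erased blocks.*

(b) *If $2^\rho\ge2r'$, then no list $\Lambda(Z,Y,\rho)$ is full.*

(c) *If, for a given $\rho$, no list $\Lambda(Z,Y,\rho)$ is full, then each inserted word whose domain contains $Z$ matches an entry of $\Lambda(Z,Y,\rho)$ for all but at most $\lambda h2^\rho$ dyadic intervals $Y\subseteq Z$.*

**Proof.** (a) When the entry loses a block, each of the $s+1$ contents there belongs to an entry with an equal or later label. The interval of such an entry has at least the level of $Y$ and so contains $Y$. By (F), one of their sources has a break inside the block. Over the whole run, at most $B$ entries have an interval containing $Y$. Their sources have at most $Br'$ breaks inside $Y$ altogether.

(b) Fix a level $j$, and let $n_d$ be the number of lists $\Lambda(Z,Y,\rho)$ with $Y$ of level $j$ which have at least $d$ entries. Call an entry on $Y$ *pure* if its source has no break inside $Y$. The sources within one list have different restrictions to $Y$, since an equal restriction would have matched. By (F), each list has at most $s$ pure entries.

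The entries in any given place of the lists are appended in groups of at least $2r'$, and at most $r'$ in each group are not pure. Thus at least $n_d/2$ of the $d$-th entries are pure. Counting the pure entries in places $d+1,\ldots,d+4s$ gives
$$2s\,n_{d+4s}\le s\,n_d.$$
Hence $n_h\le2^{-\lambda}n_0\le2^{i-\lambda}<1$.

(c) If the word matches no entry for $Y$, then during its insertion $Y$ belonged to a set $S$ with $|S|<2^\rho$. There are at most $\lambda h$ choices of $j$ and $d$. $\square$

**Proof of Lemma 8.** The sketch consists of the buffer, the dictionaries and some working tracks. Its length is that of the longest datum plus $2^{i_0+1}$. Blank dictionary tracks represent empty lists.

*Storage.* Each block keeps its different contents on $s+1$ tracks. On a further track, its $\nu$-th position describes the entry with the $\nu$-th label, either as absent, as erased, or by the number of a content track. One more track stores a *flag* for each pair $(Z,\rho)$ such that $Z$ contains the block. All information about the lists $\Lambda(Z,Y,\rho)$ is thus stored within $Z$.

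*Workers.* The dictionary of segment $i$ is run by *worker $i$*. It keeps a finite control state and a constant number of unary counters, including one for $i$, in the first block of its segment. Its *region* is its segment, except that the region of the last worker extends to infinity. By Remark 4, all workers can operate simultaneously. Initially only worker $i_0$ exists. While the buffer is updated in every round, worker $i$ repeats this cycle.

1. Copy the buffer on the region, up to the current end of the sketch, to a *snapshot*. In the same round, clear the buffer on the region.
2. If this is the last worker and the snapshot covers the first block of segment $i+1$, create worker $i+1$. Hand over to it the region and the snapshot from position $2^{i+1}$ on. The new worker begins at step 2.
3. In a working copy of the dictionary, insert the $s$ tracks of the snapshot. Their domain is the part of segment $i$ covered by the snapshot. For each $Z$ in this domain and each $\rho<\lambda$, set the flag $(Z,\rho)$ if the snapshot has at least $2^\rho$ borders inside $Z$. Flags are never reset.
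4. Replace the dictionary by the working copy, and perform step 1 in the same round.

Step 2 takes $O(\lambda)$ rounds: the required positions are found by halving, and the parameters are computed with the unary counters.

For an insertion in step 3, each block first identifies $w$ with one of its contents or writes it on an unused content track. The worker then goes through the labels $(j,j',\rho,d)$, moving a cursor in every block. For each label it uses $O(\lambda)$ halvings to mark the intervals of levels $j$ and $j'$ within the domain. It moves the cursors over the $d$ preceding labels and back, testing for matches in all level-$j$ intervals at once. It then marks one position in each member of $S$ and tests $|S|\ge2^\rho$ by $\rho$ halvings, in all $Z$ at once. Where the test succeeds, it writes the track number of $w$ at the cursors in the members of $S$. The content to be erased is determined by regular properties of the label track. Flags are also computed by halving. So a cycle takes $O(\lambda B)=O(\lambda^5)$ rounds.

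Each segment is always cleared as a whole. After segment $i$ is cleared, it is handed over at most $i$ times, at a cost of $O(\lambda)$ rounds each. The worker then holding it finishes a cycle and clears it again. Hence all batches of segment $i$ have length at most some $b=O(\lambda^5)$. This bound does not depend on how long the data are.

Let $x$ be a datum and let $Z\subseteq[0,|x|)$ be dyadic. The snapshot containing the batch of $x$ on $Z$ covers $Z$, so it reaches the worker of that segment. Thus at every later time this batch is represented in the buffer, or in the current snapshot, or has been inserted into the dictionary with $Z$ in its domain.

*Good thresholds.* Let $Z\subseteq[0,\ell)$ be a dyadic interval of segment $i$. Call $\rho<\lambda$ *good* for $Z$ if

- no list $\Lambda(Z,Y,\rho)$ is full, and none of their entries has more than $B2^\rho$ erased blocks;
- the flag $(Z,\rho)$ is not set, and the buffer and the current snapshot each have fewer than $2^\rho$ borders inside $Z$.

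This can be checked from the first $\ell$ letters of the sketch. The value $i+1$ is always good, as its lists stay empty and $Z$ has fewer than $2^i$ inner gaps. Put $r'=3b^2r$. Since $\ell\le m$, Lemmas 10 and 11 show that every $\rho<\lambda$ with $2^\rho\ge2r'$ is good. So the least good $\rho$ satisfies
$$2^\rho<4r'=O(\lambda^{10}r).$$

*Describing a datum.* The *rows* of the sketch are the constant words, the tracks of the buffer and the snapshot, and one word for each $\nu\le\ell$. On each complete block within $[0,\ell)$, this last word reads the content stored under the $\nu$-th label. It is blank wherever there is no such content. A *piece* of a word is an interval on which it agrees with some row.

Let $x$ be a datum of length $\ell$ and let $\rho$ be good for $Z$. We claim that $x|_Z$ can be divided into at most
$$p(Z)=7s\lambda hB^24^\rho$$
pieces. If the batch of $x$ is in the buffer or the snapshot, then $2^\rho$ pieces suffice by (B).

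Otherwise, let $w$ be one of the $s$ tracks inserted for that batch. Starting with $Z$, repeatedly bisect any interval $Y$ which is not a block and for which $w$ matches no entry of $\Lambda(Z,Y,\rho)$. By Lemma 11(c), this gives at most $2\lambda h2^\rho$ parts. Each part is a single block or carries a matching entry. Spell single blocks and erased blocks letter by letter, using the constant rows. Then each part needs at most $1+(B+1)B2^\rho\le3B^22^\rho$ pieces. So $w|_Z$ has at most $6\lambda hB^24^\rho$ pieces.

Now cut $Z$ at the cuts for all $s$ tracks and at the borders of the batch. There are fewer than $2^\rho$ such borders, since the flag is not set. By (B), on each resulting interval $x$ agrees with one of the tracks, and hence with a row. This proves the claim. For the least good $\rho$ we have $p(Z)=O(\lambda^{30}r^2)$.

*The lister.* The interval $[0,\ell)$ splits into $O(\log(\ell+2))$ dyadic intervals and $O(\log^4(\ell+2))$ leftover positions. The latter lie below $2^{i_0}$ or in one incomplete block. In polynomial time and linear space, the lister finds the least good $\rho$ for each of these intervals $Z$. It computes $p$, the sum of the numbers $p(Z)$ and the number of leftover positions. Every datum of length $\ell$ has at most $p$ pieces. It is therefore described by their endpoints and rows, using a number of bits which the lister can compute and which is
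$$O(p\log(\ell+2))=O(r^2\log^{32}(\ell+2)).$$

If this number is at most $\ell$, the lister goes through all descriptions and lists the resulting words which lie in $\Sigma^\ell$. Otherwise it lists all of $\Sigma^\ell$. Both procedures need linear space, which a larger alphabet reduces to $\ell+1$ cells. As $r=O(\log(K_m+2))$ and $\ell\le m$, the time is at most $\Phi_C(m,K_m)$ for a suitable $C$. $\square$

## 6 Polynomial delay is impossible

One might hope to replace the bound of Theorem 7 by a polynomial. The next result rules this out. In Example 6, the exceptional word can differ from the other data in being shorter and in using many marked intervals. The proof hides both features from the learner.

It uses the Sauer–Shelah lemma [16, 17] in the following form. If a family of subsets of $\{1,\ldots,N\}$ has more than $(N+1)^{N'}$ members, then there is a set $U$ of size $N'$ such that every subset of $U$ is the intersection of $U$ with a member of the family.

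**Theorem 12.** *Let $M$ be an automatic learner for the family $\mathcal N$ of Example 6, with any constant number of feedback queries per round and no restriction on its memory. For every $e$, there is a text for some $L\in\mathcal N$ on which the delay of $M$ exceeds $(n+K)^e$.*

**Proof.** Suppose that the delay is always at most $(n+K)^e$, where $e\ge1$ is an integer. We may assume that $M$ asks $k\ge1$ queries per round and stores its most recent hypothesis in its memory.

We use a standard cut-and-paste fact about a deterministic automaton for the graph of a function.

(P) In an accepted convolution, the output letters on an interval are determined by the input letters there and the states at its two ends. For a final interval, the state at its left end suffices.

Indeed, otherwise exchanging the intervals would give two outputs for one input.

*Constants.* Let the memory alphabet, including the blank, have at most $2^W$ letters, where $W\ge1$ is an integer. For each vector of answers, take a deterministic automaton for the memory update, and let $\kappa$ be the total number of their states. Put
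$$g=2\kappa,\qquad a=4W,\qquad R=4ga+12e+1,\qquad N'=a^3R+2.$$
Choose $N$ with $(N+1)^{gN'}<2^N$. Let $\ell_j=R^j\ell_0$ for $1\le j\le g$, where $\ell_0$ is sufficiently large. All $O(1)$ terms below are independent of $\ell_0$.

The memory after $N$ data $x_1,\ldots,x_N$, with all queries answered correctly, is first-order definable from these data. Let $\mathcal A$ be a deterministic automaton for the graph of this function.

*The first $N$ data.* For an $a$-element set $A\subseteq\{1,\ldots,N\}$, an *$A$-matrix* is a binary matrix with $N$ rows whose rows outside $A$ are zero. Its *type* is the set of pairs of states between which $\mathcal A$ can move on reading these rows as inputs, together with some output row. For each $A$ and each $j\le g$, choose a most frequent type among the $A$-matrices with $\ell_j$ columns. Let $X(A,j)$ be a narrowest $A$-matrix of this type. Let $X$ consist of all $X(A,j)$ side by side. As there are only finitely many types, $X$ has $O(1)$ columns.

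Given a matrix with rows $u_1,\ldots,u_N$, *ranks* $\sigma\in\{1,\ldots,g\}^N$ and *tails* $v=(v_1,\ldots,v_N)$ with $v_t\in\{0,1\}^{\ell_{\sigma(t)}}$, define
$$x_t=u_t\;2\;0^{\ell_1+\cdots+\ell_{\sigma(t)-1}}\;v_t.$$
All tails of rank $j$ occupy the same interval of positions, which we call *zone $j$*.

*Hiding the ranks.* Use the matrix $X$, and consider the part of the padded memory which lies on its columns. By (P), each round multiplies the number of possibilities for this part by at most $\kappa$. So after $N$ rounds it takes at most $\kappa^N$ values as $\sigma$ and $v$ vary.

For each $\sigma$, let $\mu(\sigma)$ be its most frequent value as $v$ varies. Some $\mu$ equals $\mu(\sigma)$ for at least $g^N/\kappa^N=2^N$ vectors $\sigma$. Each such vector is determined by the sets $\{t:\sigma(t)\le\theta\}$ for $1\le\theta<g$. Hence for some $\theta$ there are more than $(N+1)^{N'}$ of these sets. The Sauer–Shelah lemma gives a set $U$ of size $N'$ such that, for every $i\in U$, some $\sigma$ satisfies
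$$\mu(\sigma)=\mu\quad\text{and}\quad\sigma(i)\le\theta<\sigma(t)\ \text{ for all }t\in U-\{i\}.\tag{1}$$
Put $\ell=\ell_\theta$.

*Hiding one row.* The run of $\mathcal A$ on $X$ with output row $\mu$ fixes the states at both ends of each $X(A,\theta)$. At least $2^{a\ell-O(1)}$ of the $A$-matrices with $\ell$ columns have the type of $X(A,\theta)$. Each admits an output row leading between those two states, and there are at most $2^{W\ell}$ output rows. So a set $\mathcal F_A$ of at least $2^{a\ell/2}$ such matrices shares one output row. Some row $i(A)\in A$ takes at least $2^{\ell/2}$ values in $\mathcal F_A$.

There are $i\in U$ and distinct sets $A_1,\ldots,A_R\subseteq U$ with $i(A_1)=\cdots=i(A_R)=i$ which pairwise meet only in $i$. Otherwise, for each $i$, a maximal collection of this kind would supply fewer than $aR$ elements other than $i$ such that every $A\subseteq U$ with $i(A)=i$ contains one of them. This would give
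$$\binom{N'}{a}\le N'aR\binom{N'-2}{a-2},$$
and so $N'-1\le a^3R$, contrary to the choice of $N'$.

Fix these sets and a vector $\sigma$ satisfying (1) for $i$. Let $V$ be the set of tail tuples which produce $\mu$. It contains a fraction of at least $\kappa^{-N}$ of all tail tuples.

In $X$, replace $X(A_1,\theta),\ldots,X(A_R,\theta)$ by arbitrary members of $\mathcal F_{A_1},\ldots,\mathcal F_{A_R}$. Let $\pi$ mark the $R$ new intervals of columns, and put $H=H_\pi$. Then $|H|=2^{\ell+O(1)}$. In each resulting matrix, all rows other than row $i$ lie in $H$, and the rows outside $U$ do not depend on the choices made. Row $i$ takes at least $2^{R\ell/2}$ values. So we can select a set $\mathcal X$ of at least $2^{R\ell/2-1}$ such matrices whose $i$-th rows are distinct and lie outside $H$.

Pasting the shared output rows into the accepting run of $\mathcal A$ shows the following: for fixed $v\in V$, the memory after $N$ rounds is the same for all matrices in $\mathcal X$.

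*The texts.* For a matrix in $\mathcal X$ and tails $v$, present $x_1,\ldots,x_N$ and then the words of $H2\{0,1\}^*$ in length-lexicographic order. This is a text for
$$L=\{x_i\}\cup H2\{0,1\}^*\in\mathcal N.$$
We have $n\le|x_i|+c$, and at most $\ell_1+\cdots+\ell_\theta\le2\ell$ letters follow the 2 in $x_i$. Thus both $n+K$ and the arrival time of the tell-tale set are at most $2^{3\ell+O(1)}$. Since $R>12e$, the hypothesis is correct after
$$\Delta=\lfloor2^{R\ell/4}\rfloor$$
rounds. Call $x_t$ *exposed* if it is queried in one of the rounds $N+1,\ldots,\Delta$.

*Few long words are exposed.* Fix a matrix in $\mathcal X$ and a rank $j>\theta$. A tail tuple for which at least $a$ of the words $x_t$ of rank $j$ are exposed can be recovered from the following information:

- the numbers $t$ of $a$ such words, and the tails of all the other words;
- the letters on zone $j$ of the memory after $N$ rounds, and the states of $\mathcal A$ at both ends of that zone;
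- for each of the $a$ words, the number of the first query after round $N$ which equals it.

By (P), the first two items determine the whole memory after $N$ rounds. One can then simulate $M$. Each unknown word is read off at its first query and affects no answer before that.

As $k\Delta\le2^{\ell_j/2}$, such tuples form a fraction of at most
$$2^{-a\ell_j+W\ell_j+a\ell_j/2+O(1)}=2^{-W\ell_j+O(1)}$$
of all tail tuples. Summed over $j>\theta$, this is less than $\kappa^{-N}/2$. By averaging, there is one $v\in V$ such that, for at least half of the matrices in $\mathcal X$, fewer than $ga$ words of rank above $\theta$ are exposed.

*The contradiction.* Fix this $v$. Each of these matrices can be recovered from the following information:

- the set of those $t\in U-\{i\}$ for which $x_t$ is exposed;
- the corresponding rows, which lie in $H$ and, by (1), number fewer than $ga$;
- the number of the first query after round $N$ which equals $x_i$, if there is one.

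Indeed, the memory after $N$ rounds, the words $x_t$ with $t\notin U$ and the rest of the text are fixed. The information above therefore allows us to answer every query and to simulate $M$ up to round $\Delta$. Its hypothesis then determines $L$, hence $x_i$, and hence the matrix. Consequently
$$2^{R\ell/2-2}\le2^{O(1)}|H|^{ga}(k\Delta+1)\le2^{ga\ell+R\ell/4+O(1)}.$$
Since $R>4ga$, this is false for large $\ell_0$. $\square$

Theorems 7 and 12 show that quasi-polynomial delay is always attainable and that polynomial delay is not. The exact growth rate between these two bounds remains open.
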